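# One-Pass Subspace Embeddings for Learning with All N-grams

Claude

*Autonomous unpublished manuscript*

## Abstract

Suffix trees make it possible to learn with all N-grams of a corpus, but their memory is proportional to the corpus length $n$. We show that for approximate ridge regression the memory can be governed by the effective dimension instead. Our main result is a random, data-independent map that reads a document once, in $\tilde O(d/\varepsilon^2)$ bits of memory, and outputs $\tilde O(d/\varepsilon^2)$ features. For any fixed corpus of effective dimension at most $d$, with high probability it preserves the regularized Gram matrix of all N-gram counts to within $1\pm\varepsilon$ in every direction. Ridge regression can then be approximated in one pass with $\tilde O(d^2/\varepsilon^4)$ bits, where $\tilde O$ hides powers of $\log(n/\varepsilon)$.

Discarding long N-grams can make the problem exponentially harder. With a length limit $K$, one pass needs $\Omega(K^{1/3})$ bits on two documents whose lengths and alphabet have size $O(K)$. More generally, we characterize the nonincreasing length weightings for which polylogarithmic dependence on $n$ is possible in a constant number of passes.

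## 1 Introduction

An N-gram model describes a document by counting its substrings. Long N-grams can carry useful information, but a document has quadratically many of them. Paskov, Mitchell and Hastie (Paskov, 2015) showed that the N-gram matrix can nevertheless be stored, and multiplied by a vector, in space and time linear in the corpus length $n$.

Memory remained an obstacle. Their DNA corpus has 250 documents and occupies 185 megabytes, yet preprocessing it took 18 gigabytes. They asked for a more economical way to build their data structure. Behind this lies a broader question: must a learner that uses all N-grams hold anything as large as the corpus, or even one document?

This paper shows that it need not, if a small relative error is allowed and the effective dimension $d$ is small. This dimension, defined in section 1.2, never exceeds the number of documents. We construct a random feature map that reads a document $D$ from left to right in $\tilde O((|D|\sqrt d+d)/\varepsilon^2)$ time and $\tilde O(d/\varepsilon^2)$ bits. With high probability, its output can replace the N-gram matrix in any ridge-penalized problem with a smooth nonnegative convex loss, changing the optimal value by a factor $1\pm O(\varepsilon)$. For squared loss, training takes one pass and $\tilde O(d^2/\varepsilon^4)$ bits. We assume nothing about the compressibility or distribution of the text.

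The usual way to economize is to limit the N-gram length or to downweight long N-grams. We show that this can raise the memory requirement. To each nonincreasing weighting of lengths we attach a *steepness* $\Lambda$. It is constant for all N-grams and for power laws, and it equals $K$ for a cutoff at length $K$. One pass and $\mathrm{poly}(\Lambda,d,1/\varepsilon,\log n)$ bits always suffice. Over alphabets of linear size, any algorithm with a constant number of passes needs $\Lambda^{\Omega(1)}$ bits for some value of the penalty, even on two documents.

Section 2 constructs the feature map. Section 3 applies it to learning and to length weights, and section 4 proves the lower bound. The results are theoretical, and we have not optimized their large logarithmic factors.

### 1.1 Related Work

Exact methods keep an index of the text. This is a suffix tree in (Paskov, 2015) and a Burrows–Wheeler transform in the more compact framework of (Belazzougui, 2015). Nyström methods achieve the kind of guarantee we seek (Musco, 2017), but they store about $d$ entire documents.

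Feature hashing (Weinberger, 2009; Shi, 2009) and related N-gram sketches (Draief, 2018) enumerate the features they hash. For all N-grams this takes quadratic time and keeps the document in memory. The difficulty of fingerprinting long windows of a stream also appears in (Becker, 2023), where substring complexity is estimated in $\tilde O(\sqrt n)$ space. Parse-based features (Cormode, 2007; Tabei, 2018) approximate a different geometry, that of edit distance with moves.

We build on two tools. The first is locally consistent parsing (Mehlhorn, 1997), in the form of recompression (Jeż, 2015). Our encoding of an N-gram is a variant of the popped sequence of (I, 2017). The second is the recursive tensor sketch of (Ahle, 2020), whose cost is polynomial in the order of the tensor. Applied character by character, it would have order equal to the N-gram length. Our new step is an exact identity that writes the vector of all N-gram counts as tensors of *logarithmic* order, with a recurrence that can be evaluated on a stream.

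### 1.2 Subspace Embeddings in Machine Learning

Let $X$ be a feature matrix with $N$ rows and Gram matrix $G=XX^T$. For $\lambda\ge0$, its *effective dimension* is $d_\lambda=\sum_i g_i/(g_i+\lambda)$, summed over the nonzero eigenvalues $g_i$ of $G$. We call $Z$ an *$(\varepsilon,\lambda)$-embedding* of $X$ if

$$(1-\varepsilon)(G+\lambda I)\preceq ZZ^T+\lambda I\preceq(1+\varepsilon)(G+\lambda I).\tag{1}$$

This is much stronger than estimating each entry of $G$. Two documents of length $\ell$ that differ only in their last character have N-gram vectors of squared norm at least $\ell^2/2$, at squared distance $2\ell$. A fixed relative error in each entry erases this difference, although a learner may rely on it. With $\lambda=0$, condition (1) preserves the norm of every linear combination of documents, however much cancels.

### 1.3 Background and Notation

A corpus consists of nonempty documents $D_1,\dots,D_N$ of total length at most a known bound $n$. Characters are positive integers bounded by a polynomial in $n$. We write $D(i,j]$ for characters $i+1,\dots,j$ of $D$, and $\epsilon$ for the empty string. The vector $x_D$ counts the occurrences in $D$ of every nonempty string. The N-gram matrix $X$ has rows $x_{D_1},\dots,x_{D_N}$.

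Let $V$ have an orthonormal basis $\mathbf e_u$ indexed by the substrings $u$ of the corpus, including $\epsilon$. For a tuple of strings, $\mathbf e_{(u_1,\dots,u_k)}$ means $\mathbf e_{u_1}\otimes\dots\otimes\mathbf e_{u_k}$. This space appears only in the analysis.

Throughout, $1\le d\le n$ and $0<\varepsilon\le1/2$. The corpus is fixed before any random choice is made. Memory means the number of bits held while reading it, and our upper bounds include the random seed.

#### 1.3.1 Fingerprints and Parsing

Algorithms represent a string by its length and its polynomial fingerprint (Karp, 1987). This takes $O(\log n)$ bits and supports concatenation. With probability at least $1-1/(4n)$, distinct substrings of the corpus have distinct fingerprints. We condition on this event, and hash strings by hashing their fingerprints.

For a document $D$ we define sets of *cuts* $B_0\supseteq B_1\supseteq\cdots$, beginning with $B_0=\{0,\dots,|D|\}$. The strings between consecutive cuts of $B_k$ are the *level-$k$ phrases*. To obtain $B_{k+1}$, delete the cut between adjacent level-$k$ phrases $u,v$ in the following cases:

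- $k$ is even and $u=v$;
- $k$ is odd, $\chi_k(u)=0$ and $\chi_k(v)=1$.

Each $\chi_k$ is a pairwise independent random bit function, drawn independently for each level and shared by all documents. The level-$k$ phrases that merge into one level-$(k+1)$ phrase form a *block* at level $k$. For even $k$ a block is a run of equal phrases. For odd $k$ it has at most two phrases.

**Lemma 1.** *(a) If $i<j$ lie in $B_k$, then the string $D(i,j]$ determines the relative positions of all cuts of levels at most $k$ between $i$ and $j$.*

*(b) For some $q=O(\log n)$, with probability at least $1-1/(4n)$, every document has $B_q=\{0,|D|\}$.*

*Proof.* Part (a) follows by induction on the level. Whether a cut strictly between $i$ and $j$ survives depends on two phrases that lie inside $D(i,j]$.

For (b), let $k$ be odd. Adjacent level-$k$ phrases are runs of different level-$(k-1)$ phrases, so by (a) they are different strings. Each interior cut is therefore deleted with probability $1/4$. The expected number of interior cuts in the corpus at level $q$ is at most $n(3/4)^{\lfloor q/2\rfloor}$, and Markov's inequality applies. □

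We also condition on the event in (b).

#### 1.3.2 Random Matrices

We use two published inequalities. The first is the matrix Khintchine inequality (Tropp, 2016). If $W=\sum_u\sigma_uM_u$ is an $r\times c$ matrix with independent random signs $\sigma_u$, then for every integer $p\ge1$,

$$\mathbb E\operatorname{tr}(W^TW)^p\le(r+c)(2pv)^p,\qquad v=\max\Big\{\Big\|\sum_u M_u^TM_u\Big\|,\Big\|\sum_u M_uM_u^T\Big\|\Big\}.\tag{2}$$

The second is a case of the matrix Bernstein inequality (Tropp, 2012). Let $Y_1,\dots,Y_t$ be independent copies of a positive semidefinite $c\times c$ matrix $Y$ with $\|Y\|\le\nu$ and $\|\mathbb EY\|\le2$. Then for $0<\eta\le1$,

$$\Pr\Big[\Big\|\frac1t\sum_iY_i-\mathbb EY\Big\|>\eta\Big]\le2c\,e^{-t\eta^2/(5\nu)}.\tag{3}$$

## 2 One-Pass Embedding

We first rename each N-gram as a tuple of $O(\log n)$ strings, which turns $x_D$ into a sum of tensor products. We then compress the tensors and evaluate the compressed sum on a stream.

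### 2.1 Tensor Structure in the N-gram Vector

Move each start position $i$ rightward, and each end position $j$ leftward, through the levels. Set $i_0=i$, $j_0=j$ and

$$i_{k+1}=\min\{b\in B_{k+1}:b>i_k\},\qquad j_{k+1}=\max\{b\in B_{k+1}:b<j_k\},$$

with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. The *level* of an occurrence $D(i,j]$ is the largest $k$ with $i_k\le j_k$. Equivalently, $i_k\le j_k$ and no cut of $B_{k+1}$ lies strictly between them. The level is less than $q$.

Call $D(i,i_k]$ and $D(j_k,j]$ the left and right *arms* at level $k$. An arm is *short* if its length is at most $\tau=\lceil\sqrt d\rceil$, and *long* otherwise. The distinction serves only to improve the running time.

We split the left arm into a $k$-tuple $\mathsf L_k(i)$. The tuple $\mathsf L_0(i)$ is empty, and

$$\mathsf L_{k+1}(i)=\begin{cases}(\epsilon,\dots,\epsilon,\ D(i,i_{k+1}])&\text{if the level-}k\text{ arm is short,}\\ (\mathsf L_k(i),\ D(i_k,i_{k+1}])&\text{otherwise.}\end{cases}$$

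Define $\mathsf R_k(j)$ as the mirror image for the right arm. Consider an occurrence $s=D(i,j]$ of level $k$. Its *code* is the 1-tuple $(s)$ if both level-$k$ arms are short. Otherwise its code is $(\mathsf L_k(i),D(i_k,j_k],\mathsf R_k(j))$.

**Lemma 2.** *All occurrences of an N-gram, in all documents, have the same code. Different N-grams have different codes.*

*Proof.* We claim that, as long as $i_k\le j_k$, the string $s$ determines $i_k$, $j_k$ and $B_k\cap[i_k,j_k]$, measured relative to $i$. This is clear for $k=0$.

If it holds for $k$, then $s$ determines both phrases adjacent to each cut strictly between $i_k$ and $j_k$. It therefore determines which of these cuts survive. If none does, the level is $k$. Otherwise the first and last survivors are $i_{k+1}$ and $j_{k+1}$, and the claim holds for $k+1$.

Thus $s$ determines its code. Conversely, the entries of the code concatenate to $s$. □

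It follows that $E:\mathbf e_s\mapsto\mathbf e_{\mathrm{code}(s)}$ is a linear isometry into $\bigoplus_{k<q}V^{\otimes(2k+1)}$.

To compute $Ex_D$, we collect the start positions that arrive at the same cut. The *left state* of $b\in B_k$ has two parts:

- the set $P_k(b)$ of short arms $D(i,b]$ with $i_k=b$;
- the tensor $F_k(b)=\sum\mathbf e_{\mathsf L_k(i)}$, summed over the $i$ with $i_k=b$ and a long arm.

For $k\ge1$ put $\bar P_k(b)=\mathbf e_\epsilon^{\otimes(k-1)}\otimes\sum_{u\in P_k(b)}\mathbf e_u$. This is the sum of $\mathbf e_{\mathsf L_k(i)}$ over the short arms. The *right state* $P'_k(b),F'_k(b)$ and the tensor $\bar P'_k(b)$ are mirror images. At level 0 every state is $(\{\epsilon\},0)$. At higher levels, the left state at $0$ and the right state at $|D|$ are $(\emptyset,0)$.

Consider a block at level $k$ with cuts $b_0<\dots<b_g$, and write $s_{\alpha\beta}=D(b_\alpha,b_\beta]$. We have $i_{k+1}=b_g$ exactly when $i_k\in\{b_0,\dots,b_{g-1}\}$. With $Q=\{us_{\alpha g}:\alpha<g,\ u\in P_k(b_\alpha)\}$, this gives

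$$P_{k+1}(b_g)=\{u\in Q:|u|\le\tau\},\tag{4a}$$

$$F_{k+1}(b_g)=\sum_{\alpha<g}F_k(b_\alpha)\otimes\mathbf e_{s_{\alpha g}}+\mathbf e_\epsilon^{\otimes k}\otimes\sum_{u\in Q,\ |u|>\tau}\mathbf e_u.\tag{4b}$$

The mirrored formulas give the level-$(k+1)$ right state at $b_0$. The *contribution* of the block is the sum of

$$\sum_{\alpha,\beta}\ \sum_{u\in P_k(b_\alpha)}\ \sum_{v\in P'_k(b_\beta)}\mathbf e_{u s_{\alpha\beta}v}\tag{5a}$$

and, when $k\ge1$,

$$\sum_{\alpha,\beta}\Big[F_k(b_\alpha)\otimes\mathbf e_{s_{\alpha\beta}}\otimes\big(F'_k(b_\beta)+\bar P'_k(b_\beta)\big)+\bar P_k(b_\alpha)\otimes\mathbf e_{s_{\alpha\beta}}\otimes F'_k(b_\beta)\Big].\tag{5b}$$

Both sums range over $0\le\alpha\le\beta\le g$ with $\alpha<g$. When $k=0$ we omit the terms with $\alpha=\beta$.

**Theorem 1.** *The vector $Ex_D$ is the sum of the contributions of all blocks of $D$ at levels $k<q$.*

*Proof.* An occurrence of level $k$ has $i_k<|D|$, so there is a unique level-$k$ block with $i_k=b_\alpha$ and $\alpha<g$. No cut of $B_{k+1}$ lies strictly between $i_k$ and $j_k$, so $j_k=b_\beta$ for some $\beta\ge\alpha$ in that block. Conversely, take an admissible pair $(\alpha,\beta)$. Any $i$ with $i_k=b_\alpha$ and any $j$ with $j_k=b_\beta$ form an occurrence of level $k$.

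Formula (5a) sums the codes of these occurrences when both arms are short. The first term of (5b) covers a long left arm. The second covers a short left arm with a long right arm. □

Runs can make blocks very large. The next lemma lets us store them, and shows that the tensors are nonzero at few cuts.

**Lemma 3.** *(a) If at least $k$ level-$k$ phrases precede $b\in B_k$, then the last $k$ of them determine the left state at $b$.*

*(b) At most $k|D|/\tau$ cuts have $F_k(b)\ne0$.*

*The mirrored statements hold for right states.*

*Proof.* Part (a) is trivial for $k=0$. By Lemma 1(a), the $k+1$ level-$(k+1)$ phrases before $b_g$ determine their own subdivision into level-$k$ phrases. This subdivision includes the last block and at least $k$ phrases before $b_0$. By induction it determines every term of (4).

The same induction shows that any arm $D(i,b]$ with $i_k=b$ lies within the at most $k$ level-$k$ phrases immediately before $b$. If $F_k(b)\ne0$, these phrases have total length greater than $\tau$. Each phrase is counted for at most $k$ cuts, which proves (b). □

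### 2.2 Compressing the Tensors

Put $\eta=\varepsilon/(4q^2)$, $\kappa=\lceil c_1\log^2(n/\varepsilon)\rceil$ and $p=4\kappa$. Let $w$ and $t$ be the least powers of two with $w\ge d$ and $t\ge c_2\kappa^3/\eta^2$, and set $m=tw=\tilde O(d/\varepsilon^2)$.

We choose the constant $c_2$, and then $c_1$, sufficiently large. All matrices below have at most $n\cdot\max(2n^2,m)^{2q}$ rows and columns. We may assume that this number and $1/\eta$ are at most $e^\kappa$.

We use two random maps.

**The sparse map $C:V\to\mathbb R^m$** (Kane, 2014) stacks $t$ independent maps $\mathbf e_u\mapsto\sigma(u)\mathbf e_{h(u)}\in\mathbb R^w$ and divides by $\sqrt t$. The sign function $\sigma$ and the bucket function $h$ are independent, and each is $2p$-wise independent. Adding a multiple of $C\mathbf e_u$ to a vector is an *insertion*. It takes $\tilde O(\varepsilon^{-2})$ time.

**The product map $T:\mathbb R^m\otimes\mathbb R^m\to\mathbb R^m$** (Ahle, 2020) is defined by

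$$T(x\otimes y)_r=m^{-1/2}(H\Delta x)_{i(r)}(H\Delta'y)_{j(r)}.$$

Here $H$ is the $\pm1$ Hadamard matrix, $\Delta$ and $\Delta'$ are independent random diagonal sign matrices, and all the indices $i(r),j(r)$ are independent and uniform. Evaluating $T(x\otimes y)$ takes $\tilde O(m)$ time.

Each map is described by $\tilde O(m)$ bits. The next lemma is a version of results in section 5 of (Ahle, 2020). We prove it because we need limited independence in $C$.

**Lemma 4.** *Let $\Phi$ be $C$ or $T$. Let $U$ be fixed, with $\|U\|^2\le2$ and $\|U\|_F^2\le2d$, and put $\tilde U=(\Phi\otimes I)U$. If both matrices have at most $e^\kappa$ rows and columns, then $\|\tilde U^T\tilde U-U^TU\|\le\eta$ with probability $1-O(e^{-\kappa})$.*

*Proof.* Suppose $\Phi=C$, and split $U$ into row blocks $U_u$ according to the first tensor index. Then $\tilde U^T\tilde U$ averages $t$ independent copies of $Y=W^TW$, where

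$$W=\sum_u\sigma(u)\,\mathbf e_{h(u)}\otimes U_u.$$

We have $\mathbb EY=U^TU$. Each term of $\operatorname{tr}Y^p$ involves at most $2p$ strings, so its expectation may be computed under full independence.

Apply (2) conditionally on $h$. The first norm in $v$ is $\|U\|^2\le2$. The second is at most the largest bucket load $\sum_{h(u)=b}\|U_u\|^2$. Each load is a sum of independent variables in $[0,2]$ with total mean at most 2. Hence $\mathbb E\,e^{\text{load}}=O(1)$, and its $p$-th moment is $O(p^p)$. Summing over buckets and using $w\le e^\kappa\le e^p$ gives $\mathbb E\|Y\|^p\le(\nu/e)^p$ for some $\nu=O(p^2)$. Therefore

$$\Pr[\|Y\|>\nu]\le e^{-p},\qquad \mathbb E\big[\|Y\|\mathbf 1_{\|Y\|>\nu}\big]\le\nu e^{-p}\le\eta/2.$$

Replace each copy of $Y$ by $Y\mathbf 1_{\|Y\|\le\nu}$. Except with probability $te^{-p}$, no copy changes. The mean moves by at most $\eta/2$ and still has norm at most 2. Now (3), with deviation $\eta/2$, gives the claim.

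Suppose $\Phi=T$. Split $U$ into row blocks $U_{ab}$ and put

$$W_{ij}=\sum_{a,b}H_{ia}\Delta_{aa}H_{jb}\Delta'_{bb}U_{ab}.$$

By orthogonality, the average of $W_{ij}^TW_{ij}$ over all $(i,j)$ is $U^TU$. Each entry of $W_{ij}$ is a bilinear form in random signs. Two applications of the scalar Khintchine inequality bound its $L_{2p}$ norm by $2p$ times the Euclidean norm of its coefficients. So $\|W_{ij}\|_F^2$ has $L_p$ norm at most $8p^2d$.

Except with probability $m^2e^{-p}$, all pairs then satisfy $\|W_{ij}\|^2\le8ep^2d$. Fix such signs and apply (3) to the $m\ge td$ sampled pairs. □

Define maps $A_k,A'_k:V^{\otimes k}\to\mathbb R^m$ and $S_k:V^{\otimes(2k+1)}\to\mathbb R^m$ by

$$\begin{aligned}A_1&=C,&A_{k+1}&=T(A_k\otimes C),\\ A'_1&=C,&A'_{k+1}&=T(C\otimes A'_k),\\ S_0&=C,&S_k&=T\big(T(A_k\otimes C)\otimes A'_k\big).\end{aligned}\tag{6}$$

Every displayed $C$ or $T$ is a fresh independent copy for each $k$. With $S=\bigoplus_{k<q}S_k$, the feature vector of $D$ is

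$$z_D=SEx_D\in\mathbb R^{qm}.$$

### 2.3 Streaming Algorithm

The algorithm stores $A_kF_k(b)$ and $A'_kF'_k(b)$ in place of the tensors. A zero tensor is represented by a flag. We precompute the images of $\mathbf e_\epsilon^{\otimes k}$. By (6), the images of (4) and (5) can then be evaluated from the stored states using insertions and $T$.

There is one stage for each level $k<q$. Stage $k$ receives one *record* per level-$k$ phrase. The record holds the phrase's fingerprint, the right state at its left end, and the left state at its right end.

A block is complete when the first record of the next block arrives or the document ends. At that moment both states are available at all of $b_0,\dots,b_g$, provided we retain the left state at $b_0$ from the previous block. The stage adds the image of (5) to the output. It evaluates (4) and its mirror image, and sends the resulting record to the next stage.

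If $g>2k$, the block is a run. By Lemma 3(a), the cuts $b_k,\dots,b_{g-k}$ then have identical states, and we put them in one *group*. Every other cut forms a group by itself, so any block has at most $2k+1$ groups. The stage needs only the count $g$, the first $k+1$ records of the block, and the latest $k+1$ records.

**Theorem 2.** *Fix a corpus of length at most $n$ and a value $\lambda\ge0$ for which $X$ has $d_\lambda\le d$. With probability at least $1-1/n$, both of the following hold.*

1. *The algorithm, which depends only on $n,d,\varepsilon$ and its seed, computes each $z_D$ in one pass over $D$. It uses $\tilde O(d/\varepsilon^2)$ bits and $\tilde O((|D|\sqrt d+d)/\varepsilon^2)$ time.*
2. *The matrix $Z$ with rows $z_{D_1},\dots,z_{D_N}$ has $\tilde O(d/\varepsilon^2)$ columns and is an $(\varepsilon,\lambda)$-embedding of $X$.*

*Proof.* The output is $z_D$ by Theorem 1.

*Memory.* We hold $O(q^2)$ records, each with $O(\tau)$ fingerprints and at most two vectors of length $m$. Postpone the factors $t^{-1/2}$ and $m^{-1/2}$, which amount to one known multiplier for each $S_k$. All stored entries are then integers of magnitude $O(n^2m^{4q})$. Arithmetic is therefore exact with $\tilde O(1)$ bits per entry.

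*Time.* For a block, let $\pi=\sum_\alpha(1+|P_k(b_\alpha)|+|P'_k(b_\alpha)|)$. At any level, each position arrives at no more than one cut in each direction, and each cut belongs to at most two blocks. So $\pi$ sums to $O(|D|)$ over the blocks of a level.

Fix groups $I,J$, and let $P$ and $P'$ be the left set of $I$ and the right set of $J$. For $\alpha\in I$ and $\beta\in J$, the string $s_{\alpha\beta}$ depends only on $\beta-\alpha$. It takes at most $|I|+|J|$ values, and the multiplicity of each is the size of an integer interval. This part of (5a) therefore needs at most

$$(|I|+|J|)\,|P|\,|P'|\le(\tau+1)\big(|I||P|+|J||P'|\big)\le(\tau+1)\pi$$

insertions. In (5b) the outer factors are constant on $I\times J$, so we sum the middle factor first. This needs $O(\pi)$ insertions and $O(1)$ operations on whole vectors. Formula (4) is handled in the same way.

Operations on whole vectors are needed only in blocks that read or produce a nonzero tensor $F$ or $F'$. By Lemma 3(b) there are $O(q|D|/\tau)$ such blocks per level. In total we perform $O(q^3\tau|D|)$ insertions and $O(q^4|D|/\tau)$ vector operations, after $\tilde O(m)$ initialization. Substituting $\tau=\lceil\sqrt d\rceil$ gives the bound.

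*Accuracy.* Fix the parsing and let $U=EX^T(G+\lambda I)^{-1/2}$, using the pseudoinverse if necessary. Then $\|U\|\le1$ and $\|U\|_F^2=d_\lambda\le d$. Let $U_k$ be the part of $U$ in $V^{\otimes(2k+1)}$.

The map $S_k$ is a composition of $4k+1\le4q$ independent maps, each of the form $\Phi\otimes I$ up to a reordering of coordinates. Apply Lemma 4 to them in turn. At each step apply it twice: to the current matrix, and to the single column obtained by stacking that matrix's columns and dividing by $\sqrt d$.

After $r$ steps the Gram matrix has moved by at most $r\eta$, and the squared Frobenius norm is at most $(1+r\eta)d$. The hypotheses of the lemma thus persist. Summing over $k$, except with probability $O(q^2e^{-\kappa})\le1/(2n)$,

$$\|U^TS^TSU-U^TU\|\le4q^2\eta=\varepsilon.$$

Multiplying on both sides by $(G+\lambda I)^{1/2}$ gives (1). The two events on which we conditioned fail with total probability at most $1/(2n)$. □

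The number of features is optimal in $d$ up to logarithmic factors. Indeed, for $\lambda=0$, condition (1) forces $\operatorname{rank}Z=\operatorname{rank}X=d_0$.

## 3 Learning with the Embedding

### 3.1 Smooth Losses

Let $L:\mathbb R^N\to[0,\infty)$ be convex with a 1-Lipschitz gradient. This covers the squared, logistic, Huber and squared hinge losses, suitably scaled. For $\lambda>0$ define

$$\mathrm{OPT}(X)=\min_w\ L(Xw)+\frac\lambda2\|w\|^2.\tag{7}$$

The loss may ignore some coordinates, so the corpus may include test documents. It is well known that (1) controls ridge regression (Avron, 2017; Musco, 2017). We record the form we need.

**Theorem 3.** *Let $Z$ be an $(\varepsilon,\lambda)$-embedding of $X$, and let $w$ and $\theta$ solve (7) for $X$ and $Z$ respectively. Then*

$$\frac{\mathrm{OPT}(X)}{1+\varepsilon}\le\mathrm{OPT}(Z)\le\frac{\mathrm{OPT}(X)}{1-\varepsilon},$$

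*and every document $i$ satisfies*

$$|(Z\theta-Xw)_i|\le6\varepsilon\sqrt{\mathrm{OPT}(X)\,(1+G_{ii}/\lambda)}.$$

*Proof.* The conjugate $L^*$ is 1-strongly convex. So $\psi(\alpha)=L^*(-\alpha)-\|\alpha\|^2/2$ is convex, and $\psi(0)=-\inf L\le0$. Put $M=I+G/\lambda$ and $\|\alpha\|_M^2=\alpha^TM\alpha$. Fenchel duality gives

$$\mathrm{OPT}(X)=\mathrm{val}(M):=\max_\alpha\ -\psi(\alpha)-\tfrac12\|\alpha\|_M^2,$$

and $Xw=(M-I)\alpha$ at the maximizer $\alpha$. The same holds for $Z$, with a maximizer $\tilde\alpha$ and a matrix $\tilde M$ between $(1-\varepsilon)M$ and $(1+\varepsilon)M$.

The function $\mathrm{val}$ is nonincreasing in the semidefinite order. For $c\ge1$ we have $\psi(\alpha/c)\le\psi(\alpha)/c$, so $\mathrm{val}(cM)\ge\mathrm{val}(M)/c$. Applying these facts to $M$ and $\tilde M$ proves the first claim.

Strong concavity and comparison with the point $0$ give $\|\alpha\|_M^2\le2\,\mathrm{OPT}(X)$. Let $\delta=\tilde\alpha-\alpha$. Monotonicity of $\partial\psi$ gives $\delta^T(\tilde M\tilde\alpha-M\alpha)\le0$. Hence

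$$(1-\varepsilon)\|\delta\|_M^2\le\delta^T(M-\tilde M)\alpha\le\varepsilon\|\delta\|_M\|\alpha\|_M.$$

Thus $\|\delta\|_M\le2\varepsilon\|\alpha\|_M$ and $\|\tilde\alpha\|_M\le2\|\alpha\|_M$. Finally, $Z\theta-Xw=(M-I)\delta+(\tilde M-M)\tilde\alpha$. By Cauchy–Schwarz, its $i$-th entry has magnitude at most $4\varepsilon\sqrt{M_{ii}}\,\|\alpha\|_M$. □

Ridge regression is the case $L(f)=\|f-y\|^2/2$, where we assume that labels have $O(\log n)$ bits. Here $Z^TZ$, $Z^Ty$ and $y^Ty$ determine $\theta$ and $\mathrm{OPT}(Z)$. They can be accumulated exactly, up to the postponed multipliers, one document at a time.

**Corollary 1.** *If $d_\lambda\le d$, one pass over the corpus with $\tilde O(d^2/\varepsilon^4)$ bits reduces ridge regression on all N-grams to a linear system in $\tilde O(d/\varepsilon^2)$ unknowns. With probability at least $1-1/n$, its solution has the guarantees of Theorem 3.*

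### 3.2 Length Weights

Let $1=a(1)\ge a(2)\ge\dots\ge0$, and form $X_a$ by multiplying column $s$ of $X$ by $a(|s|)$. Define the *steepness*

$$\Lambda_n(a)=\max_{\substack{1\le\ell<\ell'\le n\\ a(\ell)>0}}\ \min\Big\{\frac{\ell}{\ell'-\ell},\ \frac{a(\ell)}{a(\ell')}\Big\},\tag{8}$$

where division by zero gives $\infty$. Steepness $\Lambda$ means that somewhere the weight falls by a factor of at least $\Lambda$ while the length grows by a factor of at most $1+1/\Lambda$. It is always at least 1. It equals 1 for constant weights, is at most $\max(\gamma,e)$ for $a(\ell)=\ell^{-\gamma}$, and equals $K$ for a cutoff at $K<n$.

A weight of the form $\zeta^{|s|}$ factors over the entries of a code, so our algorithm handles it directly. We therefore approximate general weights by short sums of exponentials. In the rest of this section, "polynomial" means polynomial in $\Lambda$, $1/\varepsilon$ and $\log n$.

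**Lemma 5.** *Let $\Lambda\ge1$ and let $b:\{1,\dots,n\}\to(0,1]$ be nonincreasing. Suppose that $b(\ell)=1$ for $\ell\le\lceil4\Lambda\rceil$, and that $b(\ell)\le\Lambda b(\ell')$ whenever $\ell\le\ell'\le(1+\frac1{2\Lambda})\ell$. Then $\log(1/b(n))$ is polynomially bounded, and there are complex $c_r,\zeta_r$ with $|\zeta_r|\le1$ such that*

$$\Big|\sum_rc_r\zeta_r^\ell-b(\ell)\Big|\le\varepsilon b(\ell)\qquad(1\le\ell\le n).$$

*The number of terms and $\log\sum_r|c_r|$ are polynomially bounded.*

*Proof.* For $\ell\ge4\Lambda$ we have $\lfloor(1+\frac1{2\Lambda})\ell\rfloor\ge(1+\frac1{4\Lambda})\ell$. We thus reach $n$ in $O(\Lambda\log n)$ steps, each losing a factor of at most $\Lambda$ in $b$. This bounds $\log(1/b(n))$.

Next we build a partition of unity. Let $\gamma=1/(8\Lambda)$ and $\theta_j=(1+\gamma)^j$, and let $J$ be the least integer with $\theta_J\ge n$. For an integer $h$, put $\phi_{-1}=0$, $\phi_J=1$ and

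$$\phi_j(\ell)=\Pr\big[\mathrm{Binomial}(h,2^{-\ell/\theta_j})\ge h/2\big]\qquad(0\le j<J).$$

Each $\phi_j$ is a polynomial of degree at most $h$ in $2^{-\ell/\theta_j}$, whose coefficients have total magnitude at most $3^h$. The differences $\psi_j=\phi_j-\phi_{j-1}$, for $0\le j\le J$, are nonnegative and sum to 1. By Hoeffding's inequality, $\psi_j(\ell)\le e^{-\Omega(h\gamma^2)}$ for every $\ell\in\{1,\dots,n\}$ outside the window

$$W_j=[\theta_{j-2},\theta_{j+1}]\cap\{1,\dots,n\}.$$

Since $(1+\gamma)^3\le1+\frac1{2\Lambda}$, the function $b$ varies by a factor of at most $\Lambda$ on $W_j$. Let $\mu_j$ be its maximum there, or 0 if $W_j$ is empty. As a function on $\mathbb Z_{n+1}$, $b\mathbf 1_{W_j}$ has total variation at most $2\mu_j$. By summation by parts, its Fourier coefficients have total magnitude $O(\mu_j\log n)$.

Following Maurey's method, sample $O(\Lambda^2\varepsilon^{-2}\log^3n)$ Fourier terms with probabilities proportional to these magnitudes, and form the unbiased average. Hoeffding's inequality and a union bound show that some outcome $f_j$ is within $\varepsilon\mu_j/(2\Lambda)$ of $b\mathbf 1_{W_j}$ everywhere. In particular $|f_j-b|\le\varepsilon b/2$ on $W_j$. The coefficients of $f_j$ have total magnitude $O(\log n)$.

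The exponential sum $\sum_j\psi_jf_j$ differs from $b$ by at most

$$\sum_j\psi_j|f_j-b|\le\varepsilon b/2+O(J\log n)\,e^{-\Omega(h\gamma^2)}.$$

A polynomially bounded $h$ makes the last term at most $\varepsilon b(n)/2$. □

In the next theorem, constants that depend only on $a,n,\varepsilon$ are supplied with the algorithm. As before, known real multipliers on blocks of the output are applied at the end.

**Theorem 4.** *For every nonincreasing $a$, Theorem 2 and Corollary 1 hold for $X_a$, with all resource bounds multiplied by $\mathrm{poly}(\Lambda_n(a),1/\varepsilon,\log n)$.*

*Proof.* Write $\Lambda=\Lambda_n(a)$ and $\ell_0=\lceil4\Lambda\rceil$. Put $a_0=a(\ell_0)$ if $\ell_0<n$, and $a_0=0$ otherwise. For $\ell\le n$,

$$a(\ell)^2=(a(\ell)^2-a_0^2)\mathbf 1_{\ell\le\ell_0}+a_0^2b(\ell)^2,\qquad b=\min(1,a/a_0),$$

where the last term is omitted if $a_0=0$. This splits $G=X_aX_a^T$ into one piece for each length $\ell\le\ell_0$ and one tail piece. We embed each piece separately, with accuracy $\varepsilon'=\varepsilon/(c\Lambda)$ for a large constant $c$, and concatenate the features.

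For the short lengths, keep the last $\ell_0$ characters and insert each N-gram through a copy of $C$.

For the tail, suppose $a_0>0$. Then $a(n)>0$, since otherwise the last positive weight would give steepness at least $\ell_0>\Lambda$. If $\ell_0\le\ell<\ell'\le(1+\frac1{2\Lambda})\ell$, the first ratio in (8) exceeds $\Lambda$, so the second is at most $\Lambda$. As $b$ is constant up to $\ell_0$, it satisfies the hypotheses of Lemma 5. Apply that lemma with accuracy $\varepsilon'$.

Let $\omega_r(\ell)$ be a deterministic fixed-precision value of $\zeta_r^\ell$, computed by repeated squaring, and round the $c_r$ as well. For each $r$, run the algorithm of section 2 with every $C\mathbf e_u$ replaced by $\omega_r(|u|)C\mathbf e_u$. Use the same seed for all $r$. Combine the outputs with coefficients $c_r$ and take real parts.

With no further rounding, the result is exactly $SE\operatorname{diag}(\tilde b)x_D$, where

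$$\tilde b(s)=\operatorname{Re}\sum_rc_r\prod_{u\text{ an entry of code}(s)}\omega_r(|u|).$$

The lengths $|u|$ sum to $|s|$. By Lemma 5, polynomially many bits of precision give $|\tilde b(s)-b(|s|)|\le2\varepsilon'b(|s|)$. Replacing $b$ by $\tilde b$ therefore changes $G$ by at most $\pm O(\varepsilon')G$ in the semidefinite order.

Each piece is now at most $2G$, so it has effective dimension at most $2d$. The accuracy argument of Theorem 2 applies to any matrix that is fixed before the copies of $C$ and $T$ are drawn, and hence to each piece. Each piece fails with probability $O(q^2e^{-\kappa})$, which permits a union bound. The total error is at most $\pm O(\Lambda\varepsilon')(G+\lambda I)$, which gives (1). □

## 4 Memory Lower Bound

We now show that the dependence on steepness is unavoidable. The bound applies to every randomized streaming algorithm, including those that adapt to the data and build no feature map. Documents arrive one after the other, and random bits are free.

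### 4.1 A Communication Problem

Alice holds $g,h\in\{0,1\}^r$ and Bob holds $g',h'\in\{0,1\}^r$. Their *overlap* is the length of the longest common prefix of $g,g'$ plus that of the longest common suffix of $h,h'$. They must distinguish overlap $r-1$ from overlap at least $r+1$. They alternate messages, and the last receiver answers. We adapt round elimination (Miltersen, 1998; Sen, 2008) to handle a prefix and a suffix together.

**Lemma 6.** *Let $r=B^R$ for positive integers $B,R$. A public-coin protocol with $R$ messages of $s$ bits each and error at most $1/3$ has $s\ge B/(36R^2)$.*

*Proof.* We define distributions $\mathcal D_k$ on instances of length $B^k$. In $\mathcal D_0$, the bits $g,h$ are uniform, and a fair coin decides whether $g',h'$ both equal them or both differ from them. Each player's input is independent of the answer.

For $\mathcal D_k$, divide the strings into $B$ segments, choose $I\in\{1,\dots,B\}$ uniformly, and draw the four $I$-th segments from $\mathcal D_{k-1}$. Set $g'_j=g_j$ for $j<I$ and $h'_j=h_j$ for $j>I$. Subject to this, all other segments are independent and uniform. The instance has the same answer as its $I$-th segment. The distribution is symmetric in the players, and each player's input is uniform and independent of $I$.

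Take a $k$-message protocol for $\mathcal D_k$ and fix its coins without increasing its error. By symmetry, suppose Alice sends the first message $M$. Put $Y=(g_I,h_I)$ and $W=(I,g_{<I},h_{>I})$. Because Alice's segments are independent, the mutual information satisfies

$$\mathcal I(g_i,h_i;M\mid g_{<i},h_{>i})\le\mathcal I(g_i;M\mid g_{<i},h)+\mathcal I(h_i;M\mid g,h_{>i}).$$

By the chain rule, each term on the right sums over $i$ to at most $s$. Since $Y$ is independent of $W$, we get $\mathcal I(Y;W,M)\le2s/B$. By Pinsker's inequality, the joint law of $Y$ and $(W,M)$ is within total variation distance $\sqrt{s/B}$ of the product of their laws.

Now the players can solve an instance of $\mathcal D_{k-1}$ with $k-1$ messages. They draw $(W,M)$ publicly and place the instance in segment $I$. Alice samples her remaining segments conditionally on $(Y,W,M)$, choosing arbitrarily if this event has probability zero. Bob copies the shared segments from $W$ and samples the rest uniformly. They then run the protocol from its second message.

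Under $\mathcal D_k$, Bob's $I$-th segments are independent of $I$ and of Alice's other segments, given $Y$. The simulated distribution is therefore within $\sqrt{s/B}$ of the true one, and the error grows by at most this amount.

After $R$ steps we have a protocol for $\mathcal D_0$ with no messages, whose error is $1/2$. Hence $1/2\le1/3+R\sqrt{s/B}$. □

### 4.2 Reduction to Ridge Regression

Exchanging pieces of text across a long shared substring leaves short N-gram counts unchanged (Ukkonen, 1992). We let the overlap control the length of this substring.

**Theorem 5.** *Let $a$ be nonincreasing and suppose $\Lambda=\Lambda_{\lfloor n/24\rfloor}(a)\ge600$. There is a $\lambda>0$, depending on $a$ and $n$, with the following property. Suppose a $p$-pass algorithm estimates the ridge regression value $\mathrm{OPT}(X_a)$ within a factor 2, with probability $2/3$, for every corpus of two documents with labels $1,-1$, total length at most $n$ and alphabet size at most $n$. Then it uses*

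$$\Omega\big(\Lambda^{1/(4p-1)}/p^2\big)$$

*bits. For a cutoff at $600\le K<\lfloor n/24\rfloor$, we have $\Lambda=K$ and $\lambda$ is an absolute constant.*

*Proof.* Let $\ell<\ell'$ attain $\Lambda$ in (8), and put $t=\lceil100\ell/\Lambda\rceil$. Then $\ell'\le\min(2\ell,\ell+t)$ and $a(\ell')\le a(\ell)/\Lambda$. Since $\ell\ge\Lambda$, we also have $t\le200\ell/\Lambda$.

Take an overlap instance with $r\le\Lambda/200-2$, so that $c=\ell-rt-2\ge0$. Form $u,v,u',v'$ from $g,h,g',h'$ by reversing each string and repeating each bit $t$ times. Let $Y(u,v)$ be the string $0^{2\ell}\,u\,0^c\,v\,0^{2\ell}$, with every bit tagged by its position. Its length is at most $6\ell$. The two documents are

$$D=Y(u,v)\,Y(u',v'),\qquad D'=Y(u',v)\,Y(u,v').$$

Let $x,x'$ be their weighted N-gram vectors.

*The norms are equal.* The quantity $\|x\|^2$ sums the squared weight over ordered pairs of occurrences of the same string. Because of the tags, two distinct such occurrences must be the same window in the two halves of $D$. They agree exactly when the window avoids the positions where the halves differ. These positions are the same in $D'$, so $\|x\|=\|x'\|$.

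Hence $x-x'$ is orthogonal to $x+x'$. The ridge objective equals

$$\tfrac14\langle w,x+x'\rangle^2+\tfrac14\big(\langle w,x-x'\rangle-2\big)^2+\tfrac\lambda2\|w\|^2,$$

and minimizing it gives

$$\mathrm{OPT}=\frac{2\lambda}{2\lambda+\|x-x'\|^2}.\tag{9}$$

*The distance reveals the overlap.* A window shorter than $\ell'$ that crosses the middle of a document sees only padding, so it cancels in $x-x'$. A window within a half contributes four terms, one for each string $Y$. They cancel unless the window contains both a mismatch of $u,u'$ and a mismatch of $v,v'$. In that case they are four distinct N-grams, and different windows give different N-grams. The shortest such window, if one exists, has length $t\cdot\text{overlap}+c+2$.

If the overlap is $r-1$, this length is $\ell-t$. At least $t^2/2$ windows of length at most $\ell$ contain the shortest one. So

$$\|x-x'\|^2\ge2t^2a(\ell)^2.$$

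If the overlap is at least $r+1$, every such window has length at least $\ell+t\ge\ell'$. Only N-grams of length at least $\ell'$ can then differ. Each document has at most $(12\ell)^2$ occurrences, and no N-gram occurs in it more than twice. So

$$\|x-x'\|^2\le576\,\ell^2a(\ell')^2\le t^2a(\ell)^2/10.$$

Set $\lambda=t^2a(\ell)^2/20$. By (9), $\mathrm{OPT}\le1/21$ in the first case and $\mathrm{OPT}\ge1/2$ in the second. A factor-2 estimate distinguishes them. For a cutoff we have $\ell=\Lambda=K$, so $t=100$ and $\lambda=500$.

*Simulation.* A pass reads the private strings in the order $u,v,u',v',u',v,u,v'$. Control goes from Alice to Bob, back to Alice, and again to Bob. The players can therefore simulate $p$ passes by exchanging $R=4p-1$ memory states. Apply Lemma 6 with $B=\lfloor(\Lambda/200-2)^{1/R}\rfloor$. □

Together with Theorem 4, this gives the characterization.

**Corollary 2.** *For a nonincreasing weighting $a$, polynomial-size alphabets and arbitrary $\lambda>0$, the following are equivalent. Algorithms may be nonuniform and must succeed with probability $2/3$.*

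1. *$\Lambda_n(a)\le(\log n)^{O(1)}$.*
2. *On corpora with $d_\lambda\le d$, the optimal value of ridge regression on $X_a$ can be approximated within $1\pm\varepsilon$ in one pass with $\mathrm{poly}(d,1/\varepsilon,\log n)$ bits.*
3. *On two-document corpora, it can be approximated within a factor 2 in $O(1)$ passes with $(\log n)^{O(1)}$ bits.*

*Proof.* Theorem 4 shows that 1 implies 2. Two documents have $d_\lambda\le2$, so 2 implies 3. Theorem 5 shows that 3 implies 1. □

## 5 Conclusion

The vector of all N-gram counts is a sum of tensors of logarithmic order, and this sum can be compressed while the text is being read. Approximate ridge regression on all N-grams therefore needs memory polynomial in the effective dimension and only polylogarithmic in the corpus length. Among nonincreasing length weightings, this remains true exactly when the steepness is polylogarithmic.

Three questions remain. The time per character grows like $\sqrt d$, and we do not know whether it can be polylogarithmic. Our upper and lower bounds have different exponents of $\Lambda$. Finally, our guarantees concern raw counts and ridge penalties, and leave open the memory needed for binary features or the lasso.
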